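\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\widehat{\Omega}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\si}[1]{^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{On the Statistical Limits of Convex Multi-Task Learning\\ of Gaussian Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound what a convex penalty can gain from $K$ graphical models that share a graph with $N$ nodes and degree $d$. We consider weak edges, and assume that each precision matrix is diagonally dominant with ratio $\theta$. We construct a model on which all symmetric convex edgewise penalties fail at once, and we give a sorted $\ell_1$ penalty that nearly matches this lower bound. Both results are governed by the exponent $\beta=(\log(1/\theta)+O(1))/\log d$. For sub-Gaussian variables, the best penalty divides the $\log N$ term of the sample complexity by $K^{\min(1,2\beta)}$, although a thresholding method divides it by $K$. For variables with $4g\ge8$ moments and large $N$, the best penalty needs order $(NK^{1-2g\min(1,\beta)})^{1/(2g-1)}$ samples per task. Hence, when $2g\beta<1$, additional tasks make every such penalty polynomially worse. We also find the exact heavy-tail exponents of the $\ell_{1,p}$ penalty.
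\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model is the pattern of nonzero entries of its precision matrix. A standard way to learn it is to maximize the likelihood minus a convex penalty, and to read the graph from the solution \citep{Yuan07}. This succeeds under an incoherence condition, which keeps the shrinkage of true edges from creating false ones \citep{Ravikumar11}.

Data often come from $K$ related sources, such as imaging sites or tumor types, that share a graph but not its weights. A penalty can then couple the $K$ copies of each edge. One hopes that the number of samples needed from each source falls as $K$ grows.

\citet{Honorio12} studied this question for the $\ell_{1,p}$ penalty. They gave sufficient sample sizes for sub-Gaussian variables and for variables with finitely many moments. Their incoherence condition is a joint one, and it becomes more restrictive as tasks are added. They closed by asking about other regularizers, such as dirty models. We ask how far their guarantees can be improved by \emph{any} convex edgewise penalty that treats the tasks symmetrically, when each task is well behaved on its own.

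We obtain four results. First, we construct a Gaussian model on which all such penalties fail simultaneously below an explicit sample size. The penalty may therefore be chosen after seeing both the data and the true graph. The gain from $K$ tasks is at most a power of $K$, and this power falls below one when $\theta^2d$ exceeds a constant. Second, a sorted $\ell_1$ norm across tasks attains the same bound, with $\theta$ multiplied by less than $4/3$. Third, we prove both bounds for variables with $4g$ moments. Here a second transition appears: for large $N$, more tasks help if $\theta d^{1/(2g)}<0.4$, and they hurt every penalty if $\theta d^{1/(2g)}>0.53$. Fourth, for the $\ell_{1,p}$ penalty itself we find the exact heavy-tail exponents. In particular, the exponent of $N$ drops from more than $2/g$ to $1/(2g-1)$.

The lower bound rests on a recursion across scales. A penalty must suppress noise that is concentrated on a few tasks, so it also shrinks an edge whose weight is concentrated on those tasks. Consider a non-edge with $d$ common neighbors, each strongly connected in a different group of tasks. It inherits a fraction of about $2\theta$ of the shrinkage in all $d$ groups. The penalty must suppress this too, on a set of tasks that is $d$ times larger. After $\log_dK$ steps, it suppresses a true edge that is present in every task.

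Section \ref{sec:background} reviews earlier work, and Section \ref{sec:prelims} defines the penalties. Section \ref{sec:analysis} states the results. Section \ref{sec:conclusions} lists what remains open. All theorems are proved in Appendix \ref{sec:proofs}.

\section{Background}\label{sec:background}

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$N$, $K$, $M$ & numbers of variables, of tasks, and of samples per task\\
$A_{ij}\in\R^K$ & the vector $(A_{ij}\si1,\dots,A_{ij}\si K)$, for matrices $A\si1,\dots,A\si K$\\
$T_m(z)$ & sum of the $m$ largest entries of $z\in\R^K$\\
$|z|$, $\bar z$, $z^\circ$ & entrywise absolute value of $z$, its mean, and $z-\bar z\one$\\
$\|A\|_\infty$, $\|A\|_*$ & largest absolute entry and largest absolute row sum of a matrix\\
$\|A\|_F$, $\ip{A}{A'}$ & Frobenius norm and scalar product\\
$p'$ & conjugate exponent, $1/p+1/p'=1$\\
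\hline
\end{tabular}
\caption{Summary of notation.}\label{tab:notation}
\end{table}

Table \ref{tab:notation} collects our notation. For a centered random vector with covariance $\Sigma$, the \emph{graph} is the off-diagonal support $S$ of $\Omega=\Sigma^{-1}$. As in \citet{Honorio12}, we keep this definition for non-Gaussian vectors. Let $\bar S$ be $S$ together with the diagonal, let $\Gamma=\Sigma\otimes\Sigma$, and let $\Psi=\Gamma_{\bar S^c\bar S}\Gamma_{\bar S\bar S}^{-1}$. The single-task incoherence condition of \citet{Ravikumar11} is $\|\Psi\|_*\le1-\alpha$.

\citet{Honorio12} instead bound by $1-\alpha$ the $\ell_{p'}$-norm, across tasks, of each absolute row sum of $\Psi$. For comparable tasks, this asks for row sums of order $K^{-1/p'}$. To recover edges of weight $\lambda$, their Theorems 1 and 2 require $M$ to be at least of order
\begin{equation}\label{eq:source}
K^{2/p'}(\log K+\log N)/\lambda^2
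\qquad\text{and}\qquad
K^{2/p'+1/g}N^{\tau/g}/\lambda^2\quad(\tau>2),
\end{equation}
for sub-Gaussian variables and for $4g$ moments respectively. Their Theorem 3 gives a failure threshold proportional to $K^{-2/p'}$ on a perfect matching, which leaves room for large gains.

In regression, particular multi-task penalties are well understood \citep{Jalali10,Kolar11,Lounici11,Negahban11,Obozinski11}, and a group form of incoherence is necessary for the group lasso \citep{Bach08}. The closest result is that of \citet{Wang13}. They allow different designs and obtain a $K$-fold gain for $\ell_{1,2}$, but they impose incoherence on the entrywise maximum over tasks. For graphical models, \citet{Ren16} give optimal edgewise tests after a bias correction. \citet{Zhang21} obtain $M=O((\log N)/K)$ for random perturbations of a common matrix. \citet{Bhowal26} analyze a non-convex penalty under single-task incoherence, with weights that are close across tasks.

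Limits for whole families of penalties are known in other settings: simultaneously structured signals \citep{Oymak15}, estimation error in regression \citep{Celentano22}, and estimation error with contaminated tasks \citep{Tian26}. For heavy tails, \citet{Chen13} analyze single-task estimators through Nagaev-type inequalities. Replacing the sample covariance by a robust estimate gives logarithmic dependence on $N$ \citep{Avella18}. Our heavy-tail bounds concern the sample covariance, as do those in Eq.~\eqref{eq:source}.

\section{Preliminaries}\label{sec:prelims}

The tasks are independent. Task $k$ provides $M$ i.i.d.\ samples of a centered vector $x\si k\in\R^N$ with covariance $\Sigma\si k$ and precision matrix $\Omega\si k$. Let $\Sh\si k$ be the average of their outer products. Given $r:\R^K\to\R$, we study
\begin{equation}\label{eq:estimator}
\Oh=\argmax_{X\si1,\dots,X\si K\succ0}\ \sum_k\Big(\log\det X\si k-\ip{\Sh\si k}{X\si k}\Big)-\sum_{i\ne j}r(X_{ij}).
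\end{equation}
We call $r$ a \emph{symmetric convex penalty} if it is convex, even, and invariant under permutations of the tasks. It need not be homogeneous, and it includes all tuning parameters. The objective is strictly concave, so there is at most one maximizer. We say that $r$ \emph{recovers the graph} if the maximizer exists and its support union $\{(i,j):i\ne j,\ \Oh_{ij}\ne0\}$ is the true one.

The $\ell_{1,p}$ penalty is $r=\rho\|\cdot\|_p$, and $p=1$ is single-task learning. With an unpenalized diagonal, the family also contains the sparse group and fused penalties of \citet{Danaher14}, the cooperative penalty of \citet{Chiquet11}, and the dirty models of \citet{Jalali10} and \citet{Hara13}. It contains the \emph{sorted $\ell_1$ norms} $r(z)=\sum_mw_m|z|_{(m)}$ of \citet{Bogdan15}, where the weights $w_m\ge0$ and the magnitudes $|z|_{(m)}$ are in decreasing order. It does not contain non-convex penalties \citep{Guo11} or penalties that couple different edges \citep{Mohan14}.

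\section{Consistency Analysis}\label{sec:analysis}

We work with models in which each task would be easy on its own.

\begin{assumption}\label{asm:model}
All tasks have the same graph $S$, and each node has at most $d$ neighbors. For all $k$ and $i$,
\[
1\le\Omega_{ii}\si k\le4,\qquad
\sum_{j\ne i}|\Omega_{ij}\si k|\le\theta\,\Omega_{ii}\si k,\qquad
|\Omega_{ij}\si k|\ge\lambda\quad\text{for }(i,j)\in S .
\]
\end{assumption}

For $\theta\le1/10$, each such task satisfies
\[
\|\Sigma\|_*\le10/9,\qquad\|\Psi\|_*\le2\theta+\theta^2,\qquad\|\Gamma_{\bar S\bar S}^{-1}\|_*\le20 .
\]
The first bound is diagonal dominance. For the others, let $Y$ be supported on $\bar S$ and put $X=\Sigma Y\Sigma$. Then $\Omega X\Omega=Y$ vanishes off $\bar S$, so $|X_{ij}|\le(2\theta+\theta^2)\|X\|_\infty$ there. Hence $\|X\|_\infty$ is attained on $\bar S$, and $\|Y\|_\infty\le4.4^2\|X\|_\infty$.

Below, $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend only on the tail parameters $C_1$ and $g$, and may change between occurrences. All theorems assume
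\begin{equation}\label{eq:regime}
K,d\ge2,\qquad0<\theta\le1/10,\qquad N\ge CK,\qquad0<\lambda\le c\,\theta/(dK).
\end{equation}
The restriction on $\lambda$ does not involve $N$, so $N$ may be much larger than $M$.

For integers $l\ge0$, let $K_l=\max(1,K/d^l)$. For $0<b\le1/4$, define
\[
F(b)=\max_{l\ge0}\ b^{2l}\Big(\log\frac{eK}{K_l}+\frac{\log N}{K_l}\Big),
\qquad
G(b)=\max_{l\ge0}\ \frac{b^l}{K_l}.
\]
When $K$ is a power of $d$, these take a simple form. With $\beta=\beta(b)=\log(1/b)/\log d$,
\begin{equation}\label{eq:closedform}
F(b)\asymp1+b^2\log d+\frac{\log N}{K^{\min(1,2\beta)}},
\qquad
G(b)=K^{-\min(1,\beta)} .
\end{equation}
Our lower bounds use $b=1.9\theta$ and our upper bounds use $b=2.5\theta$. The two values of $\beta$ differ by less than $0.28/\log d$. If $K$ is at most a fixed power of $d$, the bounds agree up to constant factors.

\subsection{Sub-Gaussian Random Variables}

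We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There is a Gaussian model satisfying Assumption \ref{asm:model} with the following property. If
\[
CK\le M\le c\,F(1.9\theta)/\lambda^2,
\]
then with probability at least $0.9$ there is no symmetric convex penalty that recovers the graph.
\end{theorem}

The omitted range $M<CK$ is too small for any method. There, adding an isolated edge of weight $\lambda$ changes the law of the data by $O(K^2\lambda^2)$ in Kullback--Leibler divergence.

For the upper bound, call the variables \emph{sub-Gaussian} if $\E\exp((x_i\si k/C_1)^2)\le2$ for all $i$ and $k$.

\begin{theorem}\label{thm:upper}
Let $M\ge C\,F(2.5\theta)/\lambda^2$. There is a sorted $\ell_1$ norm, depending only on $N,K,M,d,\theta$ and $C_1$, that recovers the graph with probability at least $0.9$ in every sub-Gaussian model satisfying Assumption \ref{asm:model}.
\end{theorem}

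Thus the $\log N$ term can be divided by $K$ when $\theta\sqrt d\le0.4$, but only by a smaller power of $K$ when $\theta\sqrt d>0.53$. For $\theta=0.1$, the full gain is available for $d\le16$ and is lost for $d\ge28$. Eq.~\eqref{eq:closedform} also contains a term $\theta^2\log d$ that does not decrease with $K$.

\subsection{Random Variables with Finitely Many Moments}

Fix $g\ge2$ and $C_1\ge4\sqrt g$. We say that the variables \emph{have $4g$ moments} if $\E|x_i\si k|^{4g}\le C_1^{4g}$ for all $i$ and $k$. Define
\[
H(b)=\frac{F(b)}{\lambda^2}+\left(NK\Big(\frac{G(b)}{\lambda}\Big)^{2g}\right)^{1/(2g-1)} .
\]

\begin{theorem}\label{thm:moments}
Consider models that satisfy Assumption \ref{asm:model} and have $4g$ moments.
\begin{enumerate}
\item[(i)] If $CK\le M\le c\,H(1.9\theta)$, there is a model in which, with probability at least $0.9$, no symmetric convex penalty recovers the graph.
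\item[(ii)] If $M\ge C\,H(2.5\theta)$, there is a sorted $\ell_1$ norm, depending only on $N,K,M,d,\theta,g$ and $C_1$, that recovers the graph with probability at least $0.9$ in every model.
\end{enumerate}
\end{theorem}

For large $N$, the second term of $H$ dominates. By Eq.~\eqref{eq:closedform}, it equals
\[
\big(NK^{1-2g\min(1,\beta)}\lambda^{-2g}\big)^{1/(2g-1)} .
\]
It increases with $K$ exactly when $2g\beta<1$. So polynomial growth in $K$, as in Eq.~\eqref{eq:source}, is unavoidable for every symmetric convex penalty once $d>(1.9\theta)^{-2g}$. This happens although all tasks have the same graph and each is incoherent. If $d<(2.5\theta)^{-2g}$, the growth can be turned into polynomial decay. Symmetry matters here, since an asymmetric method could discard tasks.

\subsection{Comparison to the $\ell_{1,p}$ Problem}

For the estimator of \citet{Honorio12}, we obtain matching exponents. Let
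\[
H_p=\big(NK^{1-2g/p'}\lambda^{-2g}\big)^{1/(2g-1)} .
\]

\begin{theorem}\label{thm:lp}
Let $1\le p\le\infty$, and consider models that satisfy Assumption \ref{asm:model} and have $4g$ moments.
\begin{enumerate}
\item[(i)] If $CK\le M\le cH_p$, there is a model in which, with probability at least $0.9$, the penalty $\rho\|\cdot\|_p$ fails for all $\rho\ge0$.
\item[(ii)] If $2.5\theta d^{1/p'}\le1$ and $M\ge C(H_p+\lambda^{-2}\log N)$, then a value of $\rho$ that does not depend on the model recovers the graph with probability at least $0.9$.
\end{enumerate}
\end{theorem}

Hence the exponents $\tau/g$ and $2/p'+1/g$ in Eq.~\eqref{eq:source} improve to $1/(2g-1)$ and $(1-2g/p')/(2g-1)$ on this class, and no further. The condition on $\theta$ in part (ii) does not involve $K$. By Theorem \ref{thm:moments}(i), its constant $2.5$ cannot be replaced by a constant below $1.9$.

\subsection{Comparison to a Two-Step Method}

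The obstacle in Theorem \ref{thm:lower} is neither informational nor computational. To see this, we use the bias correction of \citet{Jankova15} and aggregate over tasks, in the spirit of \citet{Ren16}. We include this standard argument only for comparison.

\begin{theorem}\label{thm:twostep}
Consider a sub-Gaussian model satisfying Assumption \ref{asm:model}. Let $\Oh$ solve Eq.~\eqref{eq:estimator} with $r=C\sqrt{(\log N)/M}\,\|\cdot\|_1$, and let $\Theta\si k=2\Oh\si k-\Oh\si k\Sh\si k\Oh\si k$. If
\[
M\ge\frac{C'}{\lambda^2}\Big(1+\frac{\log N}{K}\Big)
\]
for a large enough constant $C'$, then $S=\{(i,j):i\ne j,\ \|\Theta_{ij}\|_1>K\lambda/2\}$ with probability at least $0.9$.
\end{theorem}

In particular, order $(\log K+\log N)/\lambda^2$ samples are not necessary on this class. The lower bound of that order in Theorem 4 of \citet{Honorio12} is derived by stacking the tasks into one model on $KN$ nodes. That reduction does not enforce a common graph.

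\section{Concluding Remarks}\label{sec:conclusions}

We showed that the best gain from a symmetric convex penalty is a power of the number of tasks, with an exponent set by the degree and the diagonal dominance ratio. Under heavy tails this exponent can change sign. A sorted $\ell_1$ norm across tasks is nearly optimal in both settings.

Several questions remain. We have not closed the gap between $1.9\theta$ and $2.5\theta$. We do not treat edges stronger than Eq.~\eqref{eq:regime} allows, or fewer than eight moments. Finally, our lower bounds concern the exact support of Eq.~\eqref{eq:estimator}, and they do not cover penalties that couple different edges.

\appendix
\section{Detailed Proofs}\label{sec:proofs}

We use Gaussian concentration for Lipschitz functions, and the following standard facts. In the first three, $Y_1,\dots,Y_n$ are independent.
\begin{itemize}
\item \emph{Bernstein} \citep[Section 2.8]{Vershynin18}. If the $Y_t$ are centered with bounded sub-exponential norms, then $|\sum_tY_t|\le C(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$. If they are centered with bounded variances and $|Y_t|\le u$, the same holds with $C(\sqrt{nx}+ux)$.
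\item \emph{Rosenthal} \citep{Rosenthal70}. If $Y_t\ge0$ and $s\ge1$, then $\E(\sum_tY_t)^s\le C_s\big(\sum_t\E Y_t^s+(\sum_t\E Y_t)^s\big)$.
\item \emph{L\'evy} \citep[Proposition 2.3]{Ledoux91}. If the $Y_t$ are symmetric, then $\P[\max_t|Y_t|\ge u]\le2\,\P[|\sum_tY_t|\ge u]$.
\item \emph{Rado} \citep{Marshall11}. If $T_m(y)\le T_m(z)$ for all $m$, with equality for $m=K$, then $y$ is a convex combination of permutations of $z$.
\end{itemize}

To treat both tail conditions together, we set $h=0$ for sub-Gaussian variables and $h=(NKM)^{1/(2g)}/M$ for variables with $4g$ moments. For $1\le x\le K$, define
\[
\eps(x)=\frac{\sqrt{\log(eK/x)}+\sqrt{(\log N)/x}}{\sqrt M}+\frac hx,
\qquad
R(b)=\max_{l\ge0}b^l\eps(K_l).
\]
The function $\eps(x)$ is decreasing, while $x\eps(x)$ is concave and increasing. Moreover,
\begin{equation}\label{eq:resolution}
\max\big\{\sqrt{F(b)/M},\ hG(b)\big\}\le R(b)\le\sqrt{2F(b)/M}+hG(b).
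\end{equation}

Write $E\si k=\Sh\si k-\Sigma\si k$. Given positive definite matrices $\Oh\si k$, let $W\si k=(\Oh\si k)^{-1}$ and $Z\si k=W\si k-\Sh\si k$. They solve Eq.~\eqref{eq:estimator} if and only if
\begin{equation}\label{eq:kkt}
Z_{ii}=0\quad\text{for all }i,\qquad Z_{ij}\in\partial r(\Oh_{ij})\quad\text{for all }i\ne j.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

We describe the model, prove four lemmas about it, and then conclude. Throughout, $M\ge CK$.

Let $m_l=\lceil K_l\rceil$, and let $L$ be the first index with $m_L=1$. For $1\le l\le L$ we have $m_l=\lceil m_{l-1}/d\rceil\le2m_{l-1}/3$. Put $n_0=\lfloor N/20\rfloor$ and $\theta_0=0.99\theta$. The model consists of the following independent Gaussian blocks.
\begin{itemize}
\item \emph{Levels $l=1,\dots,L$.} Split $I=\{1,\dots,m_{l-1}\}$ into $s=\lceil m_{l-1}/m_l\rceil\le d$ nonempty groups $I_u$ of size at most $m_l$. The block has two nonadjacent nodes $i,j$, and one node $u$ for each group. Its nonzero entries are, up to symmetry,
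\[
\Omega_{ii}\si k=\Omega_{jj}\si k=1,\qquad\Omega_{uu}\si k=2,\qquad
\Omega_{iu}\si k=\Omega_{uj}\si k=-\lambda-\theta_0\,1[k\in I_u].
\]
\item \emph{Null pairs.} There are $n_0$ pairs of nodes with identity covariance.
\item \emph{Weak edges.} There are $2n_0$ pairs with variances $1/3$ and covariance $\mu_k$ in task $k$. Half are \emph{coherent}, with $\mu=\lambda\one$. Half are \emph{balanced}, with a fixed $\mu\in\{\pm\lambda,\pm2\lambda\}^K$ whose entries sum to zero.
\end{itemize}
The levels use at most $6K$ nodes. The remaining nodes, at least $2n_0$ of them, are independent standard Gaussians. Assumption \ref{asm:model} holds by Eq.~\eqref{eq:regime}.

For a symmetric convex penalty $r$, let
\[
B=\partial r(0),\qquad a(m)=\max_{z\in B}\frac{T_m(z)}m .
\]
The set $B$ is compact, convex, and invariant under permutations and negation. The function $a$ is nonincreasing. Averaging over permutations shows that $t\one\in B$ whenever $|t|\le a(K)$.

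If $r$ recovers the graph, then $\Oh$ and $W$ are block diagonal, and Eq.~\eqref{eq:kkt} holds within each block. In particular, the vector of sample covariances of two isolated nodes lies in $B$. For a weak edge, this vector lies outside $B$. Otherwise the diagonal matrices with entries $1/\Sh_{ii}\si k$ would satisfy Eq.~\eqref{eq:kkt} on that block, and by uniqueness the edge would be missed.

\begin{lemma}\label{lem:pairs}
There is an absolute constant $c_0>0$ such that, with probability at least $0.98$, every symmetric convex penalty that recovers the graph satisfies:
\begin{enumerate}
\item[(a)] $M\lambda^2>c_0$ and $a(K)<4\lambda$;
\item[(b)] $a(m)\ge c\sqrt{\log(eK/m)/M}$ for $m\le2K/3$;
\item[(c)] $a(m)\ge\frac12\sqrt{(\log N)/(mM)}$ for $m\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part I.} We first define a Gaussian event. Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\R^K$. For $1\le m<K$, let $\xi_m=\E T_m(\zeta^\circ)$ and $m'=\min(m,K-m)$. Since $T_m(z^\circ)=T_{K-m}(-z^\circ)$, we have $\xi_m=\E T_{m'}(\zeta)$. Summing the maxima of $m'$ disjoint sets of $\lfloor K/m'\rfloor\ge2$ coordinates gives
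\begin{equation}\label{eq:xi}
\xi_m\ge c\,m'\sqrt{\log(eK/m')}.
\end{equation}
The map $z\mapsto T_m(z^\circ)$ is $\sqrt{m'}$-Lipschitz. Therefore
\[
\P\big[\exists m:\ |T_m(\zeta^\circ)-\xi_m|>\xi_m/10\big]\le4\sum_{m\le K/2}e^{-cm\log(eK/m)},
\]
which tends to zero as $K\to\infty$ by dominated convergence. For each fixed $K$ the probability is below one, because the complement contains a neighborhood of the vector of expected order statistics. The means $\bar\zeta,\bar\zeta'$ are independent of the centered vectors. Hence the event
\begin{equation}\label{eq:good}
T_m(\zeta^\circ)\ge0.9\,\xi_m\ \text{ and }\ T_m(\zeta'^\circ)\le1.1\,\xi_m\ \text{ for all }m<K,
\qquad
\Big|\frac{\bar\zeta'}3-\frac{\bar\zeta}2\Big|\le\frac{|\bar\zeta|}4
\end{equation}
has probability at least an absolute constant $\pi_0>0$.

\medskip\noindent\emph{Part II.} We transfer this event to the data. Take a Gaussian pair with variances $\sigma\in\{1,1/3\}$ and covariance $\mu_k$, where $|\mu_k|\le2\lambda$. Given $V=\Sh_{11}\si k/\sigma\sim\chi^2_M/M$, its sample covariance has law $\mathcal N(\mu_kV,\sigma^2v/M)$ with $v=V(1-\mu_k^2/\sigma^2)$. The divergence of this law from $\mathcal N(\mu_k,\sigma^2/M)$ is
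\[
\tfrac12(v-1-\log v)+M\mu_k^2(V-1)^2/(2\sigma^2).
\]
Its mean is at most $C(1/M+\lambda^2)$, since $\E(V-1)^2=2/M$ and $-\E\log V\le2/(M-2)$.

Let $w,y\in\R^K$ be the sample covariances of a null pair and of a weak edge. Set $\zeta=\sqrt Mw$ and $\zeta'=3\sqrt M(y-\mu)$. By convexity of the divergence and Pinsker's inequality, their law is within $C\sqrt{K/M+K\lambda^2}\le\pi_0/2$ of the standard Gaussian law in total variation. Match the null pairs with the coherent edges, and also with the balanced edges. With probability at least $1-2(1-\pi_0/2)^{n_0}\ge0.99$, each matching contains a couple that satisfies Eq.~\eqref{eq:good}.

\medskip\noindent\emph{Part III.} Suppose that $r$ recovers the graph, and take such a couple. Then $w\in B$, so $|\bar w|\le a(K)$. If the edge is coherent, then $\mu^\circ=0$. If it is balanced and $M\lambda^2\le c_0$, then Eq.~\eqref{eq:xi} gives $\sqrt M\,T_m(\mu^\circ)\le2\sqrt{c_0}\,m'\le\xi_m/20$ for small $c_0$. In either case,
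\[
\sqrt M\,T_m(y^\circ)\le(1.1/3+0.05)\,\xi_m\le\sqrt M\,T_m(w^\circ)/2\qquad(m<K).
\]
Rado's theorem gives $y^\circ+\bar w\one/2\in B/2$. Also $|\bar y-\bar w/2|\le|\bar\mu|+a(K)/4$. If $|\bar\mu|\le a(K)/4$, it follows that
\[
y=(y^\circ+\bar w\one/2)+(\bar y-\bar w/2)\one\in B/2+B/2=B,
\]
which is impossible. Since $\bar\mu=0$ for the balanced edge and $\bar\mu=\lambda$ for the coherent edge, this proves (a). Claim (b) follows from $2a(m)\ge a(m)+a(K)\ge T_m(w^\circ)/m$ and Eq.~\eqref{eq:xi}.

For (c), the mean of the first $m$ coordinates of $w$ has the law of $\sqrt{\chi^2_{mM}}\,\zeta_0/(mM)$, with an independent standard Gaussian $\zeta_0$. It exceeds $\frac12\sqrt{(\log N)/(mM)}$ with probability at least $cN^{-2/3}$. So for every $m$ some null pair exceeds this value, except with probability $Ke^{-cN^{1/3}}\le0.01$.
\end{proof}

An arbitrary penalty may move $\Oh$ far from $\Omega$, so we cannot linearize Eq.~\eqref{eq:kkt}. The next inequality replaces linearization. For $V\succ0$, let $J(V)=\tr(V+V^{-1}-2\,\mathrm{Id})\ge0$.

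\begin{lemma}\label{lem:matrix}
For every $V\succ0$ we have $\|V^{\pm1}-\mathrm{Id}\|_F\le2(\sqrt{J(V)}+J(V))$. If $V$ has at least three rows, $(V^{-1})_{12}=0$ and $V_{11},V_{22}\le4$, then $2V_{12}\le\frac{16}{17}J(V)$.
\end{lemma}

\begin{proof}
Each eigenvalue $v$ satisfies $(v-1)^2=v(v+1/v-2)$ and $v\le2+J(V)$. Together with $J(V^{-1})=J(V)$, this gives the first claim.

Let $U$ be $V$ without its first two rows and columns. For $n=1,2$, let $f_n$ be column $n$ of $V$ without its first two entries. Put $y_n=U^{-1}f_n$, $q_n=y_n^\top Uy_n\le4$ and $s_n=V_{nn}-q_n\in(0,4]$. The Schur complement of $U$ is diagonal, so $2V_{12}=2y_1^\top Uy_2\le q_1+q_2$. Block inversion gives
\[
J(V)-q_1-q_2=J(U)+\sum_{n=1}^2\Big(s_n+\frac{1+\|y_n\|_2^2}{s_n}-2\Big)
\ge J(U)+\frac{\|y_1\|_2^2+\|y_2\|_2^2}4 .
\]
If all eigenvalues of $U$ are at most $2$, the right side is at least $(q_1+q_2)/8$. Otherwise $J(U)\ge1/2\ge(q_1+q_2)/16$. In both cases $J(V)\ge\frac{17}{16}(q_1+q_2)$.
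\end{proof}

\begin{lemma}\label{lem:level}
With probability at least $0.96$, every symmetric convex penalty that recovers the graph satisfies the conclusions of Lemma \ref{lem:pairs} and the following. For all $1\le l\le L$ and $4\lambda\le t\le4K\lambda$,
\[
a(m_l)\ge t\quad\Longrightarrow\quad a(m_{l-1})\ge1.9\,\theta t .
\]
\end{lemma}

\begin{proof}
All matrices in this proof are restricted to level $l$. Write $\Omega\si k=\Omega_0\si k-\Lambda$, where $\Lambda$ is $\lambda$ times the adjacency matrix. Let $E_S\si k$ be $E\si k$ with its entries at non-edges set to zero and its diagonal kept. Let $\nu_k=(\Omega_0\si kE\si k\Omega_0\si k)_{ij}$. Recall that $|I|=m_{l-1}$, and note that $s\le\min(|I|,2|I|/m_l)$.

\medskip\noindent\emph{Part I.} We bound the noise. The mean of $|I|^{-1}\sum_k\|E_S\si k\|_F^2$ is at most $CK/(m_lM)$, and $\sum_l1/m_l\le3$. By Markov's inequality, the first bound in
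\begin{equation}\label{eq:noise}
\sum_{k=1}^K\|E_S\si k\|_F^2\le\frac{C|I|K}M,
\qquad
\Big|\frac1{|I|}\sum_{k\in I}\nu_k\Big|\le\frac1{200}\sqrt{\frac{\log N}{|I|M}}
\end{equation}
holds at all levels with probability at least $0.99$. The second quantity is an average of $|I|M$ independent centered products of Gaussians with bounded variances. By Bernstein's inequality, its bound fails at some level with probability at most $2Le^{-c\sqrt{\log N}}\le0.01$, since $L\le C\log N$.

From now on, assume Eq.~\eqref{eq:noise} and the event of Lemma \ref{lem:pairs}. Suppose that $r$ recovers the graph and that $a(m_l)\ge t$.

\medskip\noindent\emph{Part II.} We choose comparison subgradients. For each group, $a(|I_u|)\ge t$. Take a point of $B$ that maximizes the sum over $I_u$, average it over the permutations that preserve $I_u$, and multiply it by $-t/a(|I_u|)$. The result $v_u\in B$ equals $-t$ on $I_u$ and is constant elsewhere. Since $|\bar v_u|<4\lambda$ and $|I_u|\le m_l\le2K/3$, that constant has magnitude at most $3(4\lambda+tm_l/K)$.

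Define symmetric matrices $P\si k$ by $P_{iu}=P_{uj}=v_u$, with zeros elsewhere. Monotonicity of $\partial r$ and Eq.~\eqref{eq:kkt} give
\begin{equation}\label{eq:monotone}
\sum_k\ip{Z\si k-P\si k}{\Oh\si k}\ge0 .
\end{equation}
The bounds on $v_u$ and $s$ give
\[
\|P\si k\|_F^2\le C(t^2+s\lambda^2),\qquad\sum_k\|P\si k\|_F^2\le C(|I|t^2+sK\lambda^2).
\]
Let $\eta_k=\|E_S\si k\|_F+\|P\si k\|_F+\|\Lambda\|_F$. From $\|\Lambda\|_F^2=4s\lambda^2$, $1/M<\lambda^2/c_0$ and $4\lambda\le t\le4K\lambda$, we obtain
\begin{equation}\label{eq:eta}
\max_k\eta_k\le CK\lambda,
\qquad
\sum_k\eta_k^2\le C|I|(K\lambda^2+t^2)\le C|I|K\lambda t .
\end{equation}

\medskip\noindent\emph{Part III.} We bound one term of Eq.~\eqref{eq:monotone}. Fix $k$ and drop it from the notation. Put
\[
\delta=W-\Sigma=Z+E,\qquad\Delta=\Oh-\Omega,\qquad V=\Omega^{1/2}W\Omega^{1/2},\qquad J=J(V).
\]
Then $\ip\delta\Delta=-J$. By Lemma \ref{lem:matrix}, $\|\delta\|_F$ and $\|\Delta\|_F$ are at most $C(\sqrt J+J)$. Both $\Delta$ and $\Lambda$ vanish at non-edges, and $\Oh=\Omega_0+\Delta-\Lambda$. Hence
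\begin{align}
\ip{Z-P}{\Oh}&=\ip{Z-P}{\Omega_0}-J-\ip\delta\Lambda-\ip{E_S+P}{\Delta-\Lambda}\notag\\
&\le\ip{Z-P}{\Omega_0}-J+C\eta(\sqrt J+J)+\eta^2.\label{eq:pertask}
\end{align}
If $k\notin I$, then $\Omega_0$ is diagonal and $\ip{Z-P}{\Omega_0}=0$. If $k\in I_u$, then $Z_{uu}=0$ gives $(\Omega_0Z\Omega_0)_{ij}=Z_{ij}-\theta_0(Z_{iu}+Z_{uj})$. Therefore
\begin{align*}
\ip{Z-P}{\Omega_0}&=2(\Omega_0Z\Omega_0)_{ij}-2Z_{ij}-4\theta_0t\\
&\le2(\Omega\delta\Omega)_{ij}-2\nu-2Z_{ij}-4\theta_0t+C\eta(\sqrt J+J).
\end{align*}
Let $f_i,f_j$ be columns $i,j$ of $\Omega^{1/2}$. They are orthonormal, and
\[
f_i^\top Vf_j=(\Omega\delta\Omega)_{ij},\qquad f_i^\top V^{-1}f_j=\Oh_{ij}=0 .
\]
The diagonal of $W$ is that of $\Sh$, so $\|W\|_\infty\le10/9+\eta\le2$. Thus $f_i^\top Vf_i=(\Omega W\Omega)_{ii}\le4$, and likewise for $j$. Lemma \ref{lem:matrix}, in an orthonormal basis that starts with $f_i,f_j$, gives $2(\Omega\delta\Omega)_{ij}\le\frac{16}{17}J$.

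In both cases, at least $J/17$ remains subtracted in Eq.~\eqref{eq:pertask}. By Eqs.~\eqref{eq:regime} and \eqref{eq:eta}, $\eta$ is small enough that $C\eta(\sqrt J+J)\le J/17+C'\eta^2$. We conclude that
\[
\ip{Z\si k-P\si k}{\Oh\si k}\le-2\cdot1[k\in I]\,\big(Z_{ij}\si k+\nu_k+2\theta_0t\big)+C\eta_k^2 .
\]

\medskip\noindent\emph{Part IV.} The pair $(i,j)$ is a non-edge, so $-Z_{ij}\in B$. Sum the last inequality over $k$. By Eqs.~\eqref{eq:noise}--\eqref{eq:eta} and Lemma \ref{lem:pairs}(c),
\[
a(m_{l-1})\ge-\frac1{|I|}\sum_{k\in I}Z_{ij}\si k\ge1.98\,\theta t-\frac{a(m_{l-1})}{100}-CK\lambda t .
\]
Eq.~\eqref{eq:regime} gives $CK\lambda\le\theta/100$, and $1.97/1.01>1.9$.
\end{proof}

\begin{lemma}\label{lem:cascade}
Let $b=1.9\theta$, and let $l^*\le L$ attain the maximum in $R(b)$. On the event of Lemma \ref{lem:level}, if some symmetric convex penalty recovers the graph and satisfies $a(m_{l^*})\ge h/(8m_{l^*})$, then $R(b)\le C\lambda$.
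\end{lemma}

\begin{proof}
If $l^*=0$, then Lemma \ref{lem:pairs} gives $R(b)=\eps(K)\le\lambda/\sqrt{c_0}+10a(K)\le C\lambda$.

Let $l^*\ge1$. Lemma \ref{lem:pairs}(b,c) and the hypothesis give $a(m_{l^*})\ge c\,\eps(m_{l^*})\ge c\,\eps(K_{l^*})/2$. Put $t_l=4\lambda b^{-l}$. If $R(b)>C\lambda$ for a large enough $C$, then $a(m_{l^*})\ge t_{l^*}$. Also,
\[
b^{l^*}\eps(K_{l^*})\ge\eps(K)\ge\eps(K_{l^*})/K,
\]
so $t_l\le4K\lambda$ for all $l\le l^*$. Applying Lemma \ref{lem:level} for $l=l^*,\dots,1$ gives $a(K)\ge t_0=4\lambda$. This contradicts Lemma \ref{lem:pairs}(a).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Here $h=0$, so the extra hypothesis of Lemma \ref{lem:cascade} always holds. By Eq.~\eqref{eq:resolution}, the bound on $M$ gives $R(1.9\theta)\ge\lambda/\sqrt c$. For small $c$, no penalty recovers the graph on the event of Lemma \ref{lem:level}.
\end{proof}

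\subsection{Proof of Theorem \ref{thm:upper}}

We need a deterministic recovery condition, a norm that satisfies it, and a concentration bound. The first lemma adapts the primal-dual witness method of \citet{Ravikumar11} and \citet{Honorio12}.

\begin{lemma}\label{lem:witness}
Let Assumption \ref{asm:model} hold. Let $\|\cdot\|$ be a norm on $\R^K$, invariant under permutations and sign changes of coordinates, such that entrywise maxima satisfy
\begin{equation}\label{eq:maxproperty}
\Big\|\max_{u\le d}|z_u|\Big\|\le\frac1{2.45\,\theta}\max_{u\le d}\|z_u\|
\qquad\text{for all }z_1,\dots,z_d\in\R^K .
\end{equation}
Suppose that $\|E_{ij}\|\le1$ for all $i,j$, and let $r(y)=\max\{y^\top z:\|z\|\le200\}$. Put $C_2=4\cdot10^6$.
\begin{enumerate}
\item[(a)] If $\|(1,0,\dots,0)\|\ge C_2d/\theta$, then $\Oh$ exists, its support union is contained in $S$, and $\|\Oh_{ij}-\Omega_{ij}\|\le6500$ for all $i,j$.
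\item[(b)] If $\lambda\|\one\|\ge C_2$, then $r$ recovers the graph.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in[0,1]$, replace $\Sh$ by $\Sigma+tE$ and $r$ by $tr$ in Eq.~\eqref{eq:estimator}. Maximize over $X=\Omega+\Delta$, where $\Delta$ is symmetric, is supported on $\bar S$, and satisfies $\max_k\|\Delta\si k\|_*\le\theta/200$. This set is compact and convex, and its matrices are diagonally dominant with ratio $1.01\theta$. The maximizer is unique and continuous in $t$, and $\Delta=0$ at $t=0$.

Suppose that the constraint on $\|\Delta\si k\|_*$ is slack. Let $\delta\si k=(X\si k)^{-1}-\Sigma\si k$ and $\kappa=\max_{i,j}\|\delta_{ij}\|$. Every subgradient of $r$ has norm at most $200$, so stationarity gives $\|\delta_{ij}\|\le201$ on $\bar S$. In each task we have the identity
\begin{equation}\label{eq:identity}
\Delta\si k=-\Omega\si k\delta\si kX\si k .
\end{equation}
The left side vanishes at $(i,j)\notin\bar S$. Let $u$ range over the neighbors of $i$, and $v$ over those of $j$. Then, entrywise in $\R^K$,
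\[
|\delta_{ij}|\le\theta\max_u|\delta_{uj}|+1.01\,\theta\max_v|\delta_{iv}|+1.01\,\theta^2\max_u\max_v|\delta_{uv}| .
\]
The norm is monotone in the absolute values of the entries. By Eq.~\eqref{eq:maxproperty},
\[
\|\delta_{ij}\|\le\Big(\frac{2.01}{2.45}+\frac{1.01}{2.45^2}\Big)\kappa\le0.99\,\kappa
\qquad\text{for }(i,j)\notin\bar S .
\]
Therefore $\kappa\le201$. The same expansion of Eq.~\eqref{eq:identity} at an arbitrary pair gives $\|\Delta_{ij}\|\le4\cdot4.01\cdot1.99\,\kappa\le6500$. Under the hypothesis of (a), it follows that
\[
\max_k\|\Delta\si k\|_*\le\frac{6500(d+1)\theta}{C_2d}\le\frac\theta{400}.
\]
So this quantity never lies strictly between $\theta/400$ and $\theta/200$. By continuity, the constraint is slack at $t=1$.

At $t=1$, each non-edge satisfies $\|\delta_{ij}-E_{ij}\|\le0.99\cdot201+1\le200$. Thus $X$ satisfies Eq.~\eqref{eq:kkt}, which proves (a). For (b), we have $\|(1,0,\dots,0)\|\ge\|\one\|/K\ge C_2d/\theta$ by Eq.~\eqref{eq:regime}, so (a) applies. Every edge has $\|\Omega_{ij}\|\ge\lambda\|\one\|>6500$, and hence $\Oh_{ij}\ne0$.
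\end{proof}

\begin{lemma}\label{lem:sorted}
Let Assumption \ref{asm:model} hold, and suppose that
\begin{equation}\label{eq:topm}
T_m(|E_{ij}|)\le C_3\,m\,\eps(m)\qquad\text{for all }i,j,m .
\end{equation}
For $0\le x\le K$, define
\[
\Phi(x)=C_3\,x\sum_{l\ge0}(2.45\,\theta)^l\,\eps\big(\max(1,x/d^l)\big).
\]
If $\lambda\ge50\,C_2C_3R(2.5\theta)$, then the sorted $\ell_1$ norm with weights $w_m=200(\Phi(m)-\Phi(m-1))$ recovers the graph.
\end{lemma}

\begin{proof}
The function $x\,\eps(\max(1,x))$ is concave, increasing, and zero at zero. Hence so is $\Phi$. Shifting the index of the sum gives $2.45\,\theta d\,\Phi(x/d)\le\Phi(x)$.

Let $\|z\|=\max_mT_m(|z|)/\Phi(m)$. By summation by parts, the penalty in Lemma \ref{lem:witness} is the stated sorted $\ell_1$ norm. Eq.~\eqref{eq:topm} gives $\|E_{ij}\|\le1$.

To check Eq.~\eqref{eq:maxproperty}, let $\|z_u\|\le1$ for all $u$. Assign each of the $m$ largest entries of $\max_u|z_u|$ to an index $u$ that attains it. If $u$ receives $n_u$ entries, then by concavity
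\[
T_m\big(\max_u|z_u|\big)\le\sum_{u=1}^d\Phi(n_u)\le d\,\Phi(m/d)\le\frac{\Phi(m)}{2.45\,\theta}.
\]
Finally, $1/\|\one\|\le\Phi(K)/K\le C_3R(2.5\theta)\sum_l0.98^l\le\lambda/C_2$. Lemma \ref{lem:witness}(b) applies.
\end{proof}

\begin{lemma}\label{lem:subgaussian}
For sub-Gaussian variables and $M\ge\log N$, Eq.~\eqref{eq:topm} holds with $h=0$ and a constant $C_3$, with probability at least $0.95$.
\end{lemma}

\begin{proof}
The quantity $M\,T_m(|E_{ij}|)$ is a maximum over at most $(2eK/m)^m$ choices of tasks and signs. Each choice gives a sum of $mM$ independent centered sub-exponential variables. Apply Bernstein's inequality with $x=C(m\log(eK/m)+\log N)$, and take a union bound over the choices, over $m$, and over $(i,j)$. This gives $T_m(|E_{ij}|)\le C(\sqrt{mx/M}+x/M)$. Since $x/m\le C\log N\le CM$, the right side is at most $Cm\,\eps(m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
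Since $F(b)\ge(\log N)/K$ and $K\lambda^2\le1$, we have $M\ge\log N$. By Eq.~\eqref{eq:resolution}, $R(2.5\theta)\le\lambda\sqrt{2/C}$. Lemmas \ref{lem:sorted} and \ref{lem:subgaussian} give the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

Now $h=(NKM)^{1/(2g)}/M$. Two further lemmas are needed, one for each direction.

For the lower bound, we change the law of $2n_0$ unused nodes in the model of Appendix \ref{sec:lowerproof}. Let $\pi=4000/(NKM)$ and $A=\pi^{-1/(4g)}$. Arrange these nodes in $n_0$ independent pairs, each with law
\[
(x_1,x_2)=\sqrt{1-\pi A^2}\,(\zeta_1,\zeta_2)+AY(\sigma_1,\sigma_2).
\]
Here $\zeta_1,\zeta_2$ are standard Gaussians, $\sigma_1,\sigma_2$ are uniform signs, $Y$ is Bernoulli with mean $\pi$, and all are independent. The covariance is still the identity, and $(\E|x_n|^{4g})^{1/(4g)}\le2\sqrt g+1$. So the model satisfies Assumption \ref{asm:model} and has $4g$ moments. Lemmas \ref{lem:pairs}--\ref{lem:cascade} are unaffected.

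\begin{lemma}\label{lem:outlier}
Fix $m\le K$. In this model, with probability at least $0.99$, every symmetric convex penalty that recovers the graph satisfies $a(m)\ge h/(8m)$.
\end{lemma}

\begin{proof}
The product $x_1x_2$ is symmetric, and $|x_1x_2|\ge A^2$ with probability at least $\pi/4$. Consider the sum of the $mM$ products from one pair and $m$ tasks. By L\'evy's inequality, it has magnitude at least $A^2$ with probability at least $\frac12(1-e^{-mM\pi/4})\ge mM\pi/16$.

Disjoint sets of tasks give at least $n_0K/(2m)$ independent sums of this kind. All of them are smaller than $A^2$ in magnitude with probability at most $e^{-n_0KM\pi/32}\le0.01$. Since the sample covariances of each pair lie in $B=-B$, we get $a(m)\ge A^2/(mM)$. Finally, $A^2/M=4000^{-1/(2g)}h\ge h/8$.
\end{proof}

For the upper bound, we charge each large product to a single node. This is why $N$, and not $N^2$, appears in $h$.

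\begin{lemma}\label{lem:heavy}
Suppose that the variables have $4g$ moments and that $M\ge\max(K^2,N^{1/(2g-1)})$. Then Eq.~\eqref{eq:topm} holds with a constant $C_3$, with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $u=(KM)^{1/(2g)}\le M^{3/8}$. Split each product $x_ix_j$ according to whether $|x_ix_j|\le u$, and center both parts.

For the bounded parts, repeat the union bound of Lemma \ref{lem:subgaussian}, with the same $x$. With probability at least $0.95$, they contribute at most $C(\sqrt{mx/M}+ux/M)$ to $T_m(|E_{ij}|)$. The first term dominates up to a constant, because
\[
u\sqrt{x/m}\le CM^{3/8}\sqrt{\log N}\le C\sqrt M .
\]

For the other parts, let $Y_i=x_i^2\,1[x_i^2>u]$. Then $|x_ix_j|\,1[|x_ix_j|>u]\le Y_i+Y_j$. Let $U_i$ be the sum of $Y_i$ over all $KM$ samples. We have $\E U_i\le CKMu^{1-2g}=Cu$, so Rosenthal's inequality gives $\E U_i^{2g}\le CKM$. By Markov's inequality and a union bound over the $N$ nodes, $\max_iU_i\le CMh$ with probability at least $0.95$. These parts therefore contribute at most $(U_i+U_j+\E U_i+\E U_j)/M\le Ch$ to $T_m(|E_{ij}|)$.
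\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:moments}}]
Let $M_b$ denote the second term of $H(b)$. Then $hG(b)/\lambda=(M_b/M)^{1-1/(2g)}$.

In part (i), Eq.~\eqref{eq:resolution} shows that $R(1.9\theta)/\lambda$ exceeds any given constant once $c$ is small. Apply Lemma \ref{lem:outlier} with $m=m_{l^*}$, and then Lemma \ref{lem:cascade}.

In part (ii), Eq.~\eqref{eq:resolution} shows that $R(2.5\theta)/\lambda$ is below any given constant once $C$ is large. Since $F(b)\ge1$ and $G(b)\ge1/K\ge\lambda$, Lemma \ref{lem:heavy} applies. Lemma \ref{lem:sorted} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lp}}

\begin{proof}
Note that $hK^{-1/p'}/\lambda=(H_p/M)^{1-1/(2g)}$.

For part (i), use the model of Lemma \ref{lem:outlier}. The penalty $\rho\|\cdot\|_p$ has $a(m)=\rho m^{-1/p'}$. By Lemmas \ref{lem:pairs} and \ref{lem:outlier}, with probability at least $0.97$, recovery requires both $\rho K^{-1/p'}<4\lambda$ and $\rho\ge h/8$. These are incompatible when $M\le cH_p$.

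For part (ii), Lemma \ref{lem:heavy} applies and gives $T_m(|E_{ij}|)\le m\gamma+C_3h$ for all $m$, with $\gamma=C\sqrt{(\log N)/M}$. Hence $\sum_k\max(0,|E_{ij}\si k|-\gamma)\le C_3h$, and so
\[
\|E_{ij}\|_{p'}\le\rho_0:=K^{1/p'}\gamma+C_3h .
\]
The norm $\|\cdot\|=\|\cdot\|_{p'}/\rho_0$ satisfies Eq.~\eqref{eq:maxproperty}, because $\|\max_u|z_u|\|_{p'}\le d^{1/p'}\max_u\|z_u\|_{p'}$. The bound on $M$ gives $\lambda\|\one\|\ge C_2$. By Lemma \ref{lem:witness}(b), the choice $\rho=200\rho_0$ recovers the graph.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twostep}}

\begin{proof}
Apply Lemma \ref{lem:subgaussian} to $x\si k$ and to $\Omega\si kx\si k$, whose coordinates are also sub-Gaussian. With probability at least $0.9$, for all $i,j$,
\[
\|E_{ij}\|_\infty\le\gamma:=C\sqrt{\frac{\log N}M},
\qquad
\frac1K\sum_k\big|(\Omega\si kE\si k\Omega\si k)_{ij}\big|\le C\eps(K)\le\frac\lambda8 .
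\]
The bound on $M$ gives $\gamma^2\le C^2K\lambda^2/C'$. By Eq.~\eqref{eq:regime}, Lemma \ref{lem:witness}(a) applies to the norm $\|\cdot\|_\infty/\gamma$, whose penalty is $200\gamma\|\cdot\|_1$. So in each task, $\Delta=\Oh-\Omega$ satisfies $\|\Delta\|_\infty\le C\gamma$ and $\|\Delta\|_*\le Cd\gamma\le1$. Expanding the definition of $\Theta$ gives
\[
\Theta=\Omega-\Omega E\Omega-(\Delta E\Oh+\Omega E\Delta+\Delta\Sigma\Delta).
\]
The entries of the term in parentheses are at most $Cd\gamma^2\le\lambda/8$. Thus $\|\Theta_{ij}-\Omega_{ij}\|_1\le K\lambda/4$ for all $i,j$. Edges have $\|\Omega_{ij}\|_1\ge K\lambda$ and non-edges have $\Omega_{ij}=0$, so the threshold separates them.
\end{proof}

\end{document}
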